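\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\thr}{\underline{\eta}}
\newcommand{\mfix}{m^{*}_{=}}
\newcommand{\mbnd}{m^{*}_{\leq}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Finding a Burst of Positives with Unequal Loads via Nonadaptive Semiquantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viral loads differ between infected individuals, and a quantitative test responds to the total load in a pool. For unit loads and suitable parameters, Li, Gabrys, Sima, Shomorony and Milenkovic find a burst of $\ell$ consecutive positives among $n$ items with about $\frac{\ell}{2\eta_s}+O(\log n)$ nonadaptive semiquantitative tests, where $\eta_s$ is the largest threshold. We determine how much of this saving remains when every positive has an unknown, worst-case real load in $[a,b]$, where $a$, $b$ and the thresholds are integers and $n\geq 2\ell$. For thresholds $1,\dots,s$ with $s\leq\ell$, fixed $2\leq a<b$, $s\to\infty$ and $\log n=o(\ell/\log s)$, the minimum number of tests is $(1+o(1))\frac{\ell}{\log s}\log\frac{b-1}{a-1}$. It is twice as large when $\ell$ is only an upper bound on the length. The lower bound comes from volumes of zonotopes and the matching scheme from affine planes. For thresholds $1,\dots,s$ we also find the order of the optimum for all $a,b,s,\ell$, up to an additive $O(\log n)$. If $a=1<b$, no integer thresholds improve on classical group testing by more than $O(\log n)$ tests. For fixed $a<b$, a bounded number of thresholds requires $\Omega(\ell)$ tests, however large the thresholds are.
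\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing (GT), a few \emph{positive} items are to be found in a large population by examining pools of items. The method goes back to Dorfman~\cite{dorfman}, and a survey can be found in~\cite{survey}. A classical test reports whether its pool contains a positive. A scheme is \emph{nonadaptive} if all pools are fixed before any outcome is seen.

Colbourn~\cite{colbourn} studied $n$ ordered items whose positives form a \emph{burst} of at most $\ell$ consecutive items, and showed that $\Theta(\ell+\log n)$ nonadaptive classical tests are necessary and sufficient. His scheme was refined in~\cite{muller,bui2021}, and a threshold version was treated in~\cite{bui2023}. Li, Gabrys, Sima, Shomorony and Milenkovic~\cite{li2023} brought the problem to semiquantitative GT (SQGT)~\cite{emad}, where the number of positives in a pool is quantized by thresholds $\eta_1<\dots<\eta_s$. For known length and suitable $\ell$ and $\eta_s$, they use about $\frac{\ell}{2\eta_s}+\log_{s+1}n$ tests. For length at most $\ell$ and the \emph{saturation} thresholds $1,\dots,s$, they use at most $\frac{2\ell}{s}+2\log_2 n+3$ tests. They conclude that, for known length, the height of the top threshold matters more than the number of thresholds.

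These results are motivated by quantitative PCR, which measures the total viral \emph{load} of a pool. Loads vary between individuals~\cite{tropical}, and once a pool holds many positives, this variation can conceal one more positive. The saving in~\cite{li2023} comes from observing a count change by exactly one. It is therefore natural to ask how far the saving extends to unequal loads, if arbitrary pooling designs are allowed.

We let every positive have an unknown real load in $[a,b]$, where $1\leq a\leq b$ and the thresholds are integers, and we assume $n\geq2\ell$. Only the burst has to be recovered, and it must be recovered for all loads. The case $a=b=1$ is the model of~\cite{li2023}. We prove the following.
\begin{enumerate}
\item \emph{The exact leading constant.} For saturation thresholds with $s\leq\ell$, fixed $2\leq a<b$, $s\to\infty$ and $\log n=o(\ell/\log s)$, the minimum number of tests is
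\[
(1+o(1))\,\frac{\ell}{\log s}\,\log\frac{b-1}{a-1}
\]
for known length, and twice this for bounded length (Theorem~\ref{thm:main}). For integer-valued loads the ratio becomes $b/a$, and $a=1$ is allowed (Theorem~\ref{thm:integer}).
\item \emph{The order for all load ranges.} For saturation thresholds, both problems take $\Theta(\ell/G)$ tests, up to an additive $O(\log n)$. The explicit gain $G$, defined in~\eqref{eq:G}, passes from linear to logarithmic growth in $s$. For unit loads and $s\leq\ell$, the optima are $\frac{\ell}{2s}+O(\log n)$ and $\frac{\ell}{s}+O(\log n)$; the latter halves the term $\frac{2\ell}{s}$ of~\cite{li2023}.
\item \emph{Limits for arbitrary thresholds.} For known length, any $s$ thresholds require at least $\frac{\ell}{2s}\cdot\frac{b-a}{2b-a}$ tests (Theorem~\ref{thm:few}). If $a=1<b$, no integer thresholds save more than $O(\log n)$ tests over classical GT (Theorems~\ref{thm:lower} and~\ref{thm:count}).
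\end{enumerate}

Thus, for a fixed load range with $a<b$, a high threshold alone saves at most a constant factor. An unbounded saving requires an unbounded number of thresholds, and it is at most logarithmic in the saturation level.

The proofs borrow from two other lines of work. In coin weighing, $(2+o(1))k/\log_2 k$ nonadaptive weighings are necessary and sufficient for $k$ coins~\cite{erdos,lindstrom}. We take from Lindstr\"om~\cite{lindstrom} the idea of combining binary rows so that a few items receive geometrically growing weights. Here the readings are rounded, and so we need a different matrix, in which weight $J$ is produced from only $J+1$ rows. Coin weighing with perturbed readings was studied, for approximate recovery, in~\cite{liwang}. On the converse side, the quantities $\alpha_t$ below are essentially the online $\ell_1$ sensitivities of~\cite{braverman,lewis}. Woodruff and Yasuda~\cite{streaming} bound their $\ell_2$ analogues by a determinant potential and the integrality of a volume. We adapt that argument to zonotopes in order to obtain the exact constant.

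Section~\ref{sec:formulation} sets up the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:results} gives the matching constructions.

\section{Problem Formulation}\label{sec:formulation}

Items are numbered $0,\dots,n-1$. Throughout, $n\geq2\ell$, and $1\leq a\leq b$ are integers. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\underline{Bursts and loads}: A burst is a nonempty set of consecutive items, and its first and last items are its head and tail. A load vector for a burst is any $\bm{w}\in\mathbb{R}^n$ with $w_i\in[a,b]$ on the burst and $w_i=0$ elsewhere.

\underline{SQGT measurements}: Let $\thr=(\eta_1,\dots,\eta_s)$ be increasing positive integers, and let $\thr(x)$ be the number of thresholds that are at most $x$. A scheme with $m$ tests is a binary $m\times n$ matrix $\mb{M}$, and its outcome is $\thr(\mb{M}\bm{w})$, taken entrywise. The \emph{saturation model} has $\thr=(1,\dots,s)$, so that $\thr(x)=\min(s,\lfloor x\rfloor)$. One may think of loads as measured in units of the quantizer step.

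\underline{Correct burst detection}: A scheme is correct if load vectors of two different admissible bursts never have the same outcome.

\begin{definition}
In the fixed-length problem the admissible bursts have length $\ell$, and in the bounded-length problem they have length at most $\ell$. The least numbers of tests in correct schemes are $\mfix$ and $\mbnd$, respectively (infinite if there is no correct scheme). Clearly $\mfix\leq\mbnd$.
\end{definition}

\begin{definition}
The \emph{depth} $N$, the \emph{spread} $\theta$ and the \emph{gain} $G$ are
\begin{gather}
N=\min\left(\ell,\left\lceil\frac{\eta_s}{a}\right\rceil\right),\qquad
\theta=\frac{b-a}{a-1},\nonumber\\
G=\frac{\ln(1+\theta N)}{\ln(1+\theta)}.\label{eq:G}
\end{gather}
If $a=b$ we set $\theta=0$ and $G=N$. If $a=1<b$ we set $\theta=\infty$ and $G=1$. The \emph{logarithmic regime} is the limit $\min(\theta N,G)\to\infty$, in which $o(1)$ terms are uniform in all other parameters.
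\end{definition}

Bernoulli's inequality gives $1\leq G\leq N$. If $\theta N\leq1$, then $G\geq N\ln2$. For fixed $2\leq a<b$, the logarithmic regime means $N\to\infty$, and then
\begin{equation}\label{eq:Gfixed}
G=(1+o(1))\,\ln N\Big/\ln\frac{b-1}{a-1}.
\end{equation}

We use two standard facts. The \emph{zonotope} of a real $r\times k$ matrix $\mb{C}$ is the set $\mb{C}[0,1]^k\subset\mathbb{R}^r$.

\begin{fact}\label{fact:zonotope}
The volume of the zonotope is the sum of the absolute values of the $r\times r$ minors of $\mb{C}$~\cite{shephard}. By the Cauchy--Schwarz inequality, the Cauchy--Binet formula and Hadamard's inequality, it is at most $\binom{k}{r}^{1/2}$ times the product of the Euclidean norms of the rows.
\end{fact}

\begin{fact}\label{fact:plane}
For a prime power $q$, the lines of the affine plane $\mathbb{F}_q^2$ fall into $q+1$ directions of $q$ lines each. Every point lies on one line of each direction, and two distinct points lie on exactly one common line.
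\end{fact}

\section{Lower Bounds}\label{sec:lower}

Both theorems of this section hold for arbitrary thresholds. The first depends only on the largest threshold, and the second only on the number of thresholds.

\begin{theorem}\label{thm:lower}
For all parameters,
\begin{align*}
\mfix&\geq\max\left(\frac{\ell}{2N},\frac{\ell}{22G}\right),\\
\mbnd&\geq\max\left(\frac{\ell}{N},\frac{\ell}{11G},\log_2n\right).
\end{align*}
If $a=1<b$, then $\mfix\geq\ell/2$ and $\mbnd\geq\ell$. In the logarithmic regime,
\[
\mfix\geq(1-o(1))\frac{\ell}{G},\qquad \mbnd\geq(2-o(1))\frac{\ell}{G}.
\]
\end{theorem}

\begin{theorem}\label{thm:few}
For $a<b$ and any $s$ thresholds,
\[
\mfix\geq\frac{\ell}{2s}\cdot\frac{b-a}{2b-a}.
\]
\end{theorem}

\begin{remark}
The constant in Theorem~\ref{thm:few} cannot be improved. Let $\tau=2^{h-1}+2$ and $\ell=c2^h+1$, for integers $h\geq1$ and $c>2(h+1)$. For unit loads and the single threshold $\tau$, the scheme of~\cite[Theorems 2--4 and Remark IV.1]{li2023} uses $c+O(\log n)$ tests, and $c<\ell/(2\tau-4)$. Now take $a=\tau$, $b=\tau+1$ and the single threshold $\tau^2$. A test reaches this threshold exactly when it contains at least $\tau$ positives, so the same scheme is correct. Theorem~\ref{thm:few} gives $\mfix\geq\ell/(2\tau+4)$ for every single threshold. Hence, for these loads, with $\tau\to\infty$ and $\log n=o(\ell/\tau)$, no other single threshold and no other design does asymptotically better.
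\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first extract from a correct scheme a long sequence of columns, none of which is a combination of the earlier ones with small coefficients. We then show that a volume grows geometrically along such a sequence.

For a matrix with columns $\bm{c}_1,\dots,\bm{c}_k$, define
\[
\alpha_t=\min\Big\{\|\bm{y}\|_\infty:\ \bm{c}_t=\sum_{u<t}y_u\bm{c}_u\Big\}.
\]
Here $\alpha_t=0$ if $\bm{c}_t=\bm{0}$. If $\bm{c}_t$ is outside the span of the earlier columns, then $\alpha_t=\infty$ and we call $\bm{c}_t$ a \emph{pivot}. We call $\bm{c}_t$ \emph{exposed} if $\bm{c}_t\neq\bm{0}$ and $\alpha_t\geq\theta$. An exposed column stays exposed when other columns are deleted.

\begin{lemma}\label{lem:reduce}
A correct scheme with $m$ tests yields a binary $m\times k$ matrix with at most $N$ ones per row and with all columns exposed. Here $k\geq\ell/2$ for the fixed-length problem and $k=\ell$ for the bounded-length problem.
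\end{lemma}

\begin{IEEEproof}
We first show that a column $\bm{c}_t$ of a binary matrix that is not exposed can be \emph{hidden}: there are loads $w_1,\dots,w_{t-1}$ and $w'_1,\dots,w'_t$ in $[a,b]$ with
\begin{equation}\label{eq:hide}
\bm{z}:=\sum_{u<t}w_u\bm{c}_u\in\mathbb{Z}^m,\quad
\sum_{u\leq t}w'_u\bm{c}_u\in\bm{z}+[0,1)^m.
\end{equation}
If $\bm{c}_t=\bm{0}$, take all loads equal to $a$. Otherwise $\alpha_t<\theta$, so there is a $\kappa\in(a-1,a]$ with $\kappa\alpha_t\leq b-a$. Let $\bm{y}$ attain $\alpha_t$. Put $w_u=b$ if $y_u\geq0$ and $w_u=a$ otherwise, and put $w'_u=w_u-\kappa y_u$ for $u<t$ and $w'_t=a$. All these loads lie in $[a,b]$, and the second sum equals $\bm{z}+(a-\kappa)\bm{c}_t$. This proves~\eqref{eq:hide}.

Consider the fixed-length problem. Let $\mb{C}^-$ consist of the columns of items $\ell-1,\ell-2,\dots,0$, and $\mb{C}^+$ of those of items $\ell,\dots,2\ell-1$, in these orders. For $0\leq j\leq\ell$, the burst with head $j$ occupies the first $\ell-j$ columns of $\mb{C}^-$ and the first $j$ columns of $\mb{C}^+$. As in~\cite{li2023}, keep only the first $N$ ones in each row of each matrix. This changes no outcome for these bursts: a burst that meets a deleted one also meets $N=\lceil\eta_s/a\rceil$ retained ones in that row, so the test is saturated in both cases.

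Suppose that, for some $1\leq j\leq\ell$, neither column $j$ of $\mb{C}^+$ nor column $\ell-j+1$ of $\mb{C}^-$ is exposed. Apply~\eqref{eq:hide} to both, obtaining integer vectors $\bm{z}^+$ and $\bm{z}^-$. The bursts with heads $j-1$ and $j$ then both have load vectors whose test totals lie in $\bm{z}^++\bm{z}^-+[0,1)^m$. The thresholds are integers, so the outcomes agree, a contradiction. Hence the two matrices have at least $\ell$ exposed columns in total. Take the exposed columns of the one that has at least $\ell/2$.

For the bounded-length problem, single items have distinct columns, so item $0$ or item $1$ has a nonzero column. Take the $\ell$ columns starting there and truncate the rows as above. The first column is exposed. So is column $t\geq2$, since otherwise~\eqref{eq:hide} would confuse the prefixes of lengths $t-1$ and $t$.
\end{IEEEproof}

\begin{lemma}\label{lem:volume}
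Let a binary $m\times k$ matrix have row weights $N_1,\dots,N_m$. For $0<x\leq1$,
\[
2\!\!\sum_{t:\,\alpha_t<\infty}\!\!\ln(1+\alpha_t)\leq xk+m\ln\frac1x+\sum_{i=1}^m\ln(1+N_i).
\]
\end{lemma}

\begin{IEEEproof}
We may assume that the rank $r$ is positive. Keep only $r$ independent rows, which changes no $\alpha_t$. Let $Z_t=\sum_{u\leq t}[0,1]\bm{c}_u$. Let $V_t$ be the volume of $Z_t$ within its linear span, normalized so that the parallelepiped generated by the pivots among the first $t$ columns has volume one. In particular $V_0=1$.

If $\bm{c}_t$ is a pivot, then $Z_t$ is a prism of normalized height one over $Z_{t-1}$, so $V_t=V_{t-1}$. Suppose that $0<\alpha_t<\infty$. If two points of $Z_{t-1}$ differ by $\beta\bm{c}_t$, then $\beta\bm{c}_t\in\sum_{u<t}[-1,1]\bm{c}_u$, and so $|\beta|\leq1/\alpha_t$. Thus every chord of $Z_{t-1}$ parallel to $\bm{c}_t$ has length at most $1/\alpha_t$, in units of $\bm{c}_t$. Adding $[0,1]\bm{c}_t$ lengthens each such chord by one. Integrating over the chords gives
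\[
V_t\geq(1+\alpha_t)V_{t-1},
\]
which also holds when $\alpha_t=0$.

The $r$ pivots form a nonsingular integer matrix, whose determinant is at least one in absolute value. So $V_k$ is at most the ordinary volume of $Z_k$. By Fact~\ref{fact:zonotope},
\[
\prod_{t:\,\alpha_t<\infty}(1+\alpha_t)^2\leq\vol(Z_k)^2\leq\binom{k}{r}\prod_{i=1}^m(1+N_i).
\]
Finally, $\binom{k}{r}\leq(1+x)^kx^{-r}\leq e^{xk}x^{-m}$.
\end{IEEEproof}

For fixed $a$ and $b$ this lemma is enough. For small $\theta$, we sample the columns in order to replace $N$ by $\theta N$.

\begin{lemma}\label{lem:sample}
Let $0<\theta<\infty$ and $K\geq2$. If a binary $m\times k$ matrix has at most $N$ ones per row and all its columns are exposed, then
\begin{multline}\label{eq:key}
\Big(2-\frac{3}{K}\Big)\frac{k}{m}\ln(1+\theta)\\
\leq\ln(1+\theta N)+2\ln(1+\theta)+3\ln K+2.
\end{multline}
\end{lemma}

\begin{IEEEproof}
We use Lemma~\ref{lem:volume} with $x=K^{-2}$, and the fact that there are at most $m$ pivots.

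\emph{Case 1: $K\theta>1$.} Lemma~\ref{lem:volume} gives
\[
2(k-m)\ln(1+\theta)\leq\frac{k}{K^2}+2m\ln K+m\ln(1+N).
\]
Since $\ln(1+\theta)\geq\frac{\theta}{1+\theta}>\frac{1}{K+1}$, we have $K^{-2}\leq\frac3K\ln(1+\theta)$. Also $1+N\leq K(1+\theta N)$, and~\eqref{eq:key} follows.

\emph{Case 2: $p:=K\theta\leq1$.} For each $t$ there is a linear form $f_t$ with
\[
f_t(\bm{c}_t)=1,\qquad\sum_{u<t}|f_t(\bm{c}_u)|\leq1/\theta.
\]
For a pivot, take a form that vanishes on the earlier columns. Otherwise $\alpha_t\geq\theta$ is the norm of $\bm{c}_t$ with respect to the unit ball $\sum_{u<t}[-1,1]\bm{c}_u$, whose dual norm is $f\mapsto\sum_{u<t}|f(\bm{c}_u)|$, and $f_t$ exists by duality.

Keep each column independently with probability $p$, and use primes for the parameters of the kept matrix. Let $Y_t$ be the sum of $|f_t(\bm{c}_u)|$ over the kept $u<t$. It is independent of whether $t$ is kept, and $\mathbb{E}Y_t\leq K$. If $t$ is kept and $\alpha'_t<\infty$, then applying $f_t$ to an optimal representation gives $1\leq\alpha'_tY_t$. Therefore
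\[
\ln(1+\alpha'_t)\geq\frac{\alpha'_t}{1+\alpha'_t}\geq\frac1{1+Y_t}.
\]
For pivots of the kept matrix we use $1/(1+Y_t)\leq1$. By Lemma~\ref{lem:volume},
\[
\sum_{t\text{ kept}}\frac{2}{1+Y_t}\leq2m+\frac{k'}{K^2}+2m\ln K+\sum_i\ln(1+N'_i).
\]
Taking expectations, with Jensen's inequality on both sides, gives
\[
\frac{2pk}{1+K}-\frac{pk}{K^2}\leq m\big(2+2\ln K+\ln(1+pN)\big).
\]
The left side is at least $(2-\frac3K)\theta k$. Since $\theta\geq\ln(1+\theta)$ and $1+pN\leq K(1+\theta N)$, we obtain~\eqref{eq:key}.
\end{IEEEproof}

To finish, consider the matrix of Lemma~\ref{lem:reduce}.
\begin{enumerate}
\item Its columns are nonzero, so $k\leq mN$. If $\theta N\leq1$, this gives $k\leq mG/\ln2$.
\item If $\theta=\infty$, all columns are pivots, so $k\leq m=mG$.
\item If $1<\theta N<\infty$, take $K=3$. As $3\ln3+2<8\ln2$, the right side of~\eqref{eq:key} is at most $11\ln(1+\theta N)$. So $k\leq11mG$.
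\item In the logarithmic regime, take $K=\ln(1+\theta N)$. Then~\eqref{eq:key} gives $(2-o(1))k/m\leq(1+o(1))G+2$, so $k\leq(\frac12+o(1))mG$.
\end{enumerate}
The bound $\mbnd\geq\log_2n$ holds because single items need distinct columns. This proves Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:few}}

Give every positive the same load $1/\xi$, where $\xi$ is uniform on $[1/b,1/a]$. Fix a test and a threshold $\eta$. The test reaches $\eta$ exactly when it contains at least $\lceil\eta\xi\rceil$ positives, and $\lceil\eta\xi\rceil\leq U:=\lceil\eta/a\rceil$.

For $0\leq j\leq\ell$, let $k_j$ be the number of items of the test in the burst with head $j$. Since $|k_{j+1}-k_j|\leq1$, the threshold separates heads $j$ and $j+1$ only if
\begin{equation}\label{eq:cross}
\{k_j,k_{j+1}\}=\{\lceil\eta\xi\rceil-1,\lceil\eta\xi\rceil\}.
\end{equation}
If the count rises to a value at most $U$, then item $j+\ell$ is among the first $U$ items of the test in $[\ell,2\ell)$. If it falls from a value at most $U$, then item $j$ is among the last $U$ items of the test in $[0,\ell)$. So~\eqref{eq:cross} is possible for at most $2U$ values of $j<\ell$.

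For each of these, \eqref{eq:cross} confines $\xi$ to an interval of length $1/\eta$, which has probability at most $\min\big(1,\frac{ab}{\eta(b-a)}\big)$. Using $U\leq\eta/a+1$, the expected number of separated pairs is at most
\[
2\Big(\frac{b}{b-a}+1\Big)=\frac{2(2b-a)}{b-a}.
\]
A correct scheme separates all $\ell$ pairs for every $\xi$. Summing over the $m$ tests and $s$ thresholds proves the theorem.

\section{Main Results}\label{sec:results}

Section~\ref{sec:real} shows that Theorem~\ref{thm:lower} is tight for the saturation model, up to an additive $O(\log n)$. It is tight in order for all parameters, and in the leading constant when $a=b$, when $a=1<b$, and in the logarithmic regime. Section~\ref{sec:integer} treats integer-valued loads.

\subsection{The Saturation SQGT Model with Real Loads}\label{sec:real}

We use two explicit schemes. The \emph{Counting Scheme} (Theorem~\ref{thm:count}) uses only counts that are small enough to be read from a single outcome. The \emph{Affine Plane Scheme} (Theorem~\ref{thm:plane}) uses much larger pools and cancels the unknown loads across tests.

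\begin{theorem}\label{thm:count}
Let $\nu=1+\big\lfloor\frac{N-1}{1+\theta N}\big\rfloor$, with $\nu=1$ if $\theta=\infty$. In the saturation model,
\[
\mfix\leq\frac{\ell}{2\nu}+O(\log n),\qquad\mbnd\leq\frac{\ell}{\nu}+O(\log n).
\]
When $\nu=1$, the schemes need only classical tests.
\end{theorem}

\begin{theorem}\label{thm:plane}
In the saturation model and the logarithmic regime,
\begin{align*}
\mfix&\leq(1+o(1))\,\ell/G+O(\log n),\\
\mbnd&\leq(2+o(1))\,\ell/G+O(\log n).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:main}
The following hold in the saturation model.
\begin{enumerate}
\item For all parameters, $\mbnd=\Theta(\ell/G+\log n)$ and $\ell/(22G)\leq\mfix\leq\mbnd$.
\item If $a=b$ or $a=1$, then $\mfix=\frac{\ell}{2G}+O(\log n)$ and $\mbnd=\frac{\ell}{G}+O(\log n)$.
\item In the logarithmic regime, if $\log n=o(\ell/G)$, then $\mfix\sim\ell/G$ and $\mbnd\sim2\ell/G$. If in addition $2\leq a<b$ are fixed, then
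\begin{equation}\label{eq:main}
\mfix\sim\frac{\mbnd}{2}\sim\frac{\ell}{\ln\min(\ell,s)}\,\ln\frac{b-1}{a-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the coefficient of $\log n$, or the leading constant outside parts 2 and 3. For general thresholds and fixed $a<b$, Theorems~\ref{thm:lower} and~\ref{thm:few} limit the saving to a factor of order $\min(s,\ln(1+\eta_s))$. We do not know whether $s$ can be replaced here by $\ln(1+s)$.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:count}}

We first check that small counts can be read. If $\theta<\infty$, then $b\leq(1+\theta)a$. For $1\leq k\leq\nu$ we have $(k-1)\theta<1$ and $(k-1)(1+\theta)\leq N-1$. Hence
\[
(k-1)b<ka\quad\text{and}\quad(k-1)b\leq(N-1)a<s.
\]
So a test has at least $k$ positives exactly when its outcome is at least $\min(ka,s)$. For $\theta=\infty$ and $k=1$ this is immediate. Thus every outcome determines the number of positives in the test, capped at $\nu$.

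The next lemma is the scheme of~\cite[Theorem 7]{li2023}, which builds on~\cite{colbourn}, run with about half the period.

\begin{lemma}\label{lem:count}
If every test reveals its number of positives capped at $\nu$, then a burst of length at most $\lambda$ can be found with $\lambda/\nu+O(\log n)$ tests.
\end{lemma}

\begin{IEEEproof}
Split the items into blocks of $\nu$ consecutive items, and the blocks into segments of $d=\lceil\lambda/\nu\rceil+2$ consecutive blocks. The burst meets at most $d-1$ blocks, and hence at most one even and one odd segment. We use three groups of tests.
\begin{enumerate}
\item For each parity, test the union of the segments of that parity. For each parity and each binary digit, also test the union of those segments whose index has a one in that digit. This identifies the segments that meet the burst.
\item For each residue modulo $d$, test the union of the blocks with that residue. The nonzero outcomes form a proper cyclic interval. Together with the first segment met, they identify the blocks that meet the burst and the number of positives in each. If there are at least two such blocks, this gives the head and the tail.
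\item For each binary digit, test the items whose index has a one in that digit, as in the Integer code of~\cite{li2023}. If the burst lies in one block, all these counts are exact and give the sum of its indices. Its length is already known, so the burst is determined.
\end{enumerate}
In total there are $d+O(\log n)$ tests.
\end{IEEEproof}

The fixed-length problem reduces to the bounded-length problem with half the length.

\begin{lemma}\label{lem:half}
A correct scheme for bursts of length at most $\lfloor\ell/2\rfloor+1$ among $n$ items gives a correct scheme with the same number of tests for bursts of length $\ell$.
\end{lemma}

\begin{IEEEproof}
This is trivial for $\ell\leq2$. Otherwise let $A$ be the set of items $i$ for which $(i\bmod\ell)+\lfloor i/\ell\rfloor$ is even. A burst $I$ of length $\ell$ consists of at most two stretches on which membership in $A$ alternates. So $0<\ell/2-1\leq|I\cap A|\leq\ell/2+1$. Apply the given scheme to the ordered set $A$ to find $I\cap A$.

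Let $F(i)=|A\cap[0,i)|$, and let $h$ be the head of $I$. The nonempty set $I\cap A$ determines $F(h)$ and $F(h+\ell)$. Exactly one of any two items $i$ and $i+\ell$ lies in $A$, so $F(h)+F(h+\ell)$ is strictly increasing in $h$. It therefore determines $h$.
\end{IEEEproof}

Lemma~\ref{lem:count} with $\lambda=\ell$ and $\lambda=\lfloor\ell/2\rfloor+1$, together with Lemma~\ref{lem:half}, proves Theorem~\ref{thm:count}.

\subsubsection{Proof of Theorem~\ref{thm:plane}}

Here $0<\theta<\infty$. We call a binary $R\times L$ matrix a \emph{ramp} if, whenever the positives are its first $t$ items for some $0\leq t\leq L$, the outcome determines $t$. We construct a ramp with $L/R\approx G/2$ and then place copies of it along the line.

Define integers $J_1\leq J_2\leq\cdots$ by
\[
S_0=0,\quad J_j=\lfloor\theta S_{j-1}\rfloor+1,\quad S_j=S_{j-1}+J_j.
\]
Since $1+\theta S_j\leq(1+\theta)(1+\theta S_{j-1})$, we have
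\begin{equation}\label{eq:J}
\theta S_{j-1}<J_j\leq(1+\theta)^{j-1}.
\end{equation}

\begin{lemma}\label{lem:ramp}
Let $g\geq1$ be an integer and $q\geq J_g$ a prime power, and suppose that $bgq^2\leq s$. Then there is a ramp with $L=gq^2$ and $R=q^2+qJ_g$.
\end{lemma}

\begin{IEEEproof}
Number the directions of $\mathbb{F}_q^2$ from $1$ to $q+1$. The items are the pairs $(j,P)$ with $1\leq j\leq g$ and $P\in\mathbb{F}_q^2$. They are ordered by their \emph{layer} $j$, and arbitrarily within a layer. There is one test for each point, and one for each line of direction at most $J_g$. Item $(j,P)$ is placed in
\begin{itemize}
\item the tests of the $J_j$ lines through $P$ with directions $1,\dots,J_j$, and
\item the tests of all points other than $P$ on these lines.
\end{itemize}

Fix $(j,P)$ and suppose that all positives lie in layers at most $j$. Let $T^*$ be the sum of the total loads in the tests of the $J_j$ lines above, minus the total load in the test of $P$. We claim that
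\begin{equation}\label{eq:cancel}
T^*=\sum_{i\leq j}J_i\,w_{(i,P)}.
\end{equation}
Let $i\leq j$. Item $(i,P)$ lies in $J_i$ of these line tests and not in the test of $P$. For $Q\neq P$, let $e$ be the direction of the line $PQ$ (Fact~\ref{fact:plane}). If $e\leq J_i$, then $(i,Q)$ lies in exactly one of these line tests and also in the test of $P$. If $e>J_i$, it lies in none of them and not in the test of $P$. In both cases it contributes zero, which proves~\eqref{eq:cancel}.

Let $T$ be the same combination of the outcomes. No total exceeds $bL\leq s$, so each outcome is the integer part of its total. Hence $T$ is an integer with
\[
T^*-J_j<T<T^*+1.
\]
If $(j,P)$ is negative, then $T^*\leq bS_{j-1}$, and so $T\leq bS_{j-1}$. If $(j,P)$ is positive, then so is every $(i,P)$ with $i<j$, and by~\eqref{eq:J},
\[
T>aS_{j-1}+(a-1)J_j>bS_{j-1}.
\]
The decoder scans the items from last to first, and stops at the first $(j,P)$ with $T>bS_{j-1}$. When an item is examined, all later items are known to be negative, so the analysis applies. The scan therefore stops exactly at the last positive, if there is one.
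\end{IEEEproof}

\begin{example}
For $a=2$ and $b=3$ we have $\theta=1$ and $J_j=2^{j-1}$. For $q=g=2$, with the line tests listed above the point tests, the ramp is
\[
\left[\begin{array}{cccc|cccc}
1&1&0&0&1&1&0&0\\
0&0&1&1&0&0&1&1\\
0&0&0&0&1&0&1&0\\
0&0&0&0&0&1&0&1\\ \hline
0&1&0&0&0&1&1&0\\
1&0&0&0&1&0&0&1\\
0&0&0&1&1&0&0&1\\
0&0&1&0&0&1&1&0
\end{array}\right].
\]
The first row plus the third, minus the fifth, is $(1,0,0,0\mid2,0,0,0)$, as in~\eqref{eq:cancel}. Savings appear for larger planes: $q=64$ and $g=5$ give $L/R=4$.
\end{example}

\begin{lemma}\label{lem:assemble}
Given an $R\times L$ ramp, a burst of length at most $\lambda$ can be found with
\[
\Big(\frac{\lambda}{L}+3\Big)(R+1)+\frac{L}{\nu}+O(\log n)
\]
tests, where $\nu$ is as in Theorem~\ref{thm:count}.
\end{lemma}

\begin{IEEEproof}
Split the items into blocks $B_0,B_1,\dots$ of length $L$, padding the last with negatives, and let $d=\lceil\lambda/L\rceil+2$. The burst meets blocks $B_{i_0},\dots,B_{i_1}$ with $i_1-i_0\leq d-2$. Treating blocks as items, Lemma~\ref{lem:count} with cap $1$ finds $i_0$ and $i_1$ with $d+O(\log n)$ tests. If $i_0=i_1$, a second scheme from Lemma~\ref{lem:count}, for length at most $L$, finds the burst with $L/\nu+O(\log n)$ tests.

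For the case $i_0<i_1$, add $d$ groups of $R$ tests, indexed modulo $d$. The $u$th item of $B_i$ is given column $u$ of the ramp in group $i$ and column $L+1-u$ in group $i-1$, and appears in no other group. Since $i_1-i_0\leq d-2$, the only positives seen by group $i_1$ form a prefix of $B_{i_1}$. Likewise, the only positives seen by group $i_0-1$ form a suffix of $B_{i_0}$, on which the ramp is reversed. These two groups determine the tail and the head.
\end{IEEEproof}

It remains to choose the parameters. Put $X=\theta N$ and $K=\ln(1+X)$, and let
\[
g=\left\lfloor\frac{\ln\big(X/(8K^5)\big)}{2\ln(1+\theta)}\right\rfloor=\Big(\frac12-o(1)\Big)G.
\]
Let $q$ be the power of two with
\[
K(1+\theta)^{g-1}\leq q<2K(1+\theta)^{g-1}.
\]
By~\eqref{eq:J}, $J_g\leq q/K$. From $\ln(1+\theta)\geq\theta/(1+\theta)$ we get $g\leq G\leq(1+\theta)K/\theta$. Therefore
\begin{equation}\label{eq:L}
L=gq^2\leq\frac{4K^3(1+\theta)^{2g}}{\theta(1+\theta)}\leq\frac{N}{2K^2(1+\theta)}.
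\end{equation}
Three consequences follow in the logarithmic regime.
\begin{enumerate}
\item We have $bL\leq(1+\theta)aL\leq aN/2\leq a(N-1)<s$. So Lemma~\ref{lem:ramp} applies, and $R+1=(1+o(1))L/g$.
\item We have $L=o(\ell)$, because $N\leq\ell$.
\item We have
\begin{equation}\label{eq:nu}
\nu\geq\max\Big(1,\frac{N-1}{1+X}\Big)\geq\frac{N}{2(1+X)}.
\end{equation}
With~\eqref{eq:L}, this gives $\frac{L}{\nu}\leq\frac{1+X}{K^2(1+\theta)}$. On the other hand, $\frac{\ell}{G}\geq\frac NG\geq\frac{X}{K(1+\theta)}$. Hence $L/\nu=o(\ell/G)$.
\end{enumerate}
For $\lambda\geq\ell/2$, Lemma~\ref{lem:assemble} therefore uses at most $(2+o(1))\lambda/G+O(\log n)$ tests. Taking $\lambda=\ell$ gives the bound on $\mbnd$. Taking $\lambda=\lfloor\ell/2\rfloor+1$ and applying Lemma~\ref{lem:half} gives the bound on $\mfix$, since $\ell\geq G\to\infty$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

All lower bounds are in Theorem~\ref{thm:lower}. For part 1, Theorem~\ref{thm:plane} provides an absolute constant $X_0>1$ such that $\mbnd\leq3\ell/G+O(\log n)$ whenever $\min(\theta N,G)\geq X_0$. If $G<X_0$, then $\nu\geq1>G/X_0$. If $\theta N<X_0$, then~\eqref{eq:nu}, which holds for every finite $\theta$, gives $\nu\geq G/(2+2X_0)$. In these two cases Theorem~\ref{thm:count} suffices. Part 2 follows from Theorem~\ref{thm:count}, since there $\nu=G$. Part 3 follows from Theorem~\ref{thm:plane} and~\eqref{eq:Gfixed}, because $\ln N\sim\ln\min(\ell,s)$ for fixed $a$.

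\subsection{The Saturation SQGT Model with Integer Loads}\label{sec:integer}

If the loads are integers, nothing is lost to rounding. The saving is still only logarithmic, even for loads in $\{1,2\}$, but the constant changes.

\begin{theorem}\label{thm:integer}
Fix $1\leq a<b$ and restrict the loads to $\{a,\dots,b\}$. In the saturation model, if $\min(\ell,s)\to\infty$ and $\log n=o(\ell/\ln\min(\ell,s))$, then
\[
\mfix\sim\frac{\mbnd}{2}\sim\frac{\ell}{\ln\min(\ell,s)}\,\ln\frac ba.
\]
\end{theorem}

\begin{IEEEproof}
For the upper bounds, repeat the constructions with $\theta=(b-a)/a$. In Lemma~\ref{lem:ramp} we now have $T=T^*$. A negative $(j,P)$ gives $T\leq bS_{j-1}$, and a positive one gives $T\geq aS_{j-1}+aJ_j>bS_{j-1}$. The only other relation between $\theta$ and the loads used in the proofs of Theorems~\ref{thm:count} and~\ref{thm:plane} is $b\leq(1+\theta)a$, which still holds.

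For the lower bounds, let $\Sigma_t$ be the set of sums $\sum_{u\leq t}w_u\bm{c}_u$ with $w_u\in\{a,\dots,b\}$, so that $\Sigma_0=\{\bm{0}\}$. Now call $\bm{c}_t$ exposed if $j\bm{c}_t\notin\Sigma_{t-1}-\Sigma_{t-1}$ for all $j\in\{a,\dots,b\}$. This property survives the deletion of other columns, and a nonzero first column has it. A column without it satisfies~\eqref{eq:hide} with integer loads and equal sums. So the proof of Lemma~\ref{lem:reduce} applies. It gives a binary $m\times k$ matrix $\mb{C}$ with row weights at most $N$ and all columns exposed, where $k\geq\ell/2$ or $k=\ell$, respectively.

We claim that $|\Sigma_t|\geq\frac ba|\Sigma_{t-1}|$. Identify each coset of $\mathbb{Z}\bm{c}_t$ with $\mathbb{Z}$. Within a coset, $\Sigma_{t-1}$ is a set of integers with no difference in $[a,b]$. Split it into maximal runs in which consecutive gaps are at most $b-a+1$. A run has diameter less than $a$, since otherwise its first element at distance at least $a$ from its start would be at distance at most $b$. So a run has at most $a$ elements. Adding $\{a,\dots,b\}$ enlarges each run by at least $b-a$ elements and keeps different runs disjoint. This proves the claim.

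The unit cubes placed at the points of $\Sigma_k$ have disjoint interiors and lie in a translate of the zonotope of $[(b-a)\mb{C},\ \mb{I}_m]$. By Fact~\ref{fact:zonotope},
\[
\Big(\frac ba\Big)^{2k}\leq|\Sigma_k|^2\leq\binom{k+m}{m}\big(1+(b-a)^2N\big)^m.
\]
Using $\binom{k+m}{m}\leq\big(e(1+k/m)\big)^m$, we obtain
\[
\frac{2k}{m}\ln\frac ba\leq1+\ln\Big(1+\frac km\Big)+\ln\big(1+(b-a)^2N\big).
\]
Hence $k/m\leq(1+o(1))\ln N/\big(2\ln\frac ba\big)$, which gives both lower bounds.
\end{IEEEproof}

\begin{thebibliography}{17}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Annals of Mathematical Statistics}, vol.~14, no.~4, pp. 436--440, 1943.

\bibitem{survey}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Foundations and Trends in Communications and Information Theory}, vol.~15, no. 3--4, pp. 196--392, 2019.

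\bibitem{colbourn}
C.~J. Colbourn, ``Group testing for consecutive positives,'' \emph{Annals of Combinatorics}, vol.~3, no.~1, pp. 37--41, 1999.

\bibitem{muller}
M.~M\"uller and M.~Jimbo, ``Consecutive positive detectable matrices and group testing for consecutive positives,'' \emph{Discrete Mathematics}, vol. 279, pp. 369--381, 2004.

\bibitem{bui2021}
T.~V. Bui, M.~Cheraghchi, and T.~D. Nguyen, ``Improved algorithms for non-adaptive group testing with consecutive positives,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 1961--1966.

\bibitem{bui2023}
T.~V. Bui and J.~Scarlett, ``Non-adaptive algorithms for threshold group testing with consecutive positives,'' \emph{Information and Inference: A Journal of the IMA}, 2023.

\bibitem{li2023}
Y.-H. Li, R.~Gabrys, J.~Sima, I.~Shomorony, and O.~Milenkovic, ``Finding a burst of positives via nonadaptive semiquantitative group testing,'' in \emph{Proc. IEEE ISIT}, 2023, pp. 1848--1853; arXiv:2304.01365.

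\bibitem{emad}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~8, pp. 4614--4636, 2014.

\bibitem{tropical}
H.-P. Wang, R.~Gabrys, and A.~Vardy, ``Tropical group testing,'' arXiv:2201.05440, 2022.

\bibitem{erdos}
P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, vol.~8, pp. 229--243, 1963.

\bibitem{lindstrom}
B.~Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canadian Mathematical Bulletin}, vol.~8, pp. 477--490, 1965.

\bibitem{liwang}
Y.-H. Li and I-H. Wang, ``Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements,'' arXiv:2101.12653, 2021.

\bibitem{braverman}
V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff, and S.~Zhou, ``Near optimal linear algebra in the online and sliding window models,'' in \emph{Proc. IEEE FOCS}, 2020; arXiv:1805.03765.

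\bibitem{lewis}
D.~P. Woodruff and T.~Yasuda, ``Online Lewis weight sampling,'' in \emph{Proc. ACM-SIAM SODA}, 2023; arXiv:2207.08268.

\bibitem{streaming}
D.~P. Woodruff and T.~Yasuda, ``High-dimensional geometric streaming in polynomial space,'' arXiv:2204.03790, 2022.

\bibitem{shephard}
G.~C. Shephard, ``Combinatorial properties of associated zonotopes,'' \emph{Canadian Journal of Mathematics}, vol.~26, pp. 302--321, 1974.

\end{thebibliography}

\end{document}
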